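# The Critical Batch Size of Highly Smooth Nonconvex Optimization in Sign and Spectral Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical batch size determines how far training can be parallelized before additional samples are wasted. In the Euclidean norm, a Lipschitz Hessian reduces the number of sequential steps needed to find an $\varepsilon$-stationary point from $\varepsilon^{-2}$ to $\varepsilon^{-7/4}$. To our knowledge, it has been open whether any such reduction is possible in the geometries of signSGD and Muon without a polynomial loss in the dimension. We show that it is, and that it costs no additional samples. Suppose the objective has Lipschitz derivatives up to order $p\ge2$ and the batch size is $b$. Up to logarithmic factors, the optimal number of steps is $\varepsilon^{-7/4}+\varepsilon^{-7/2}/b$ for $p=2$, and $\varepsilon^{-5/3}+\varepsilon^{-3-1/p}/b$ for $p\ge3$. We obtain the upper bound by minimizing a new convergence bound jointly over its hyperparameters. A matching lower bound holds for every method that is deterministic given its samples. Under a token budget $T$, the critical batch size is therefore $T^{1/2}$ for $p\le3$ and $T^{(4p+3)/(9p+3)}$ for $p\ge3$.

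## 1 Introduction

A training run consumes tokens and sequential steps. Enlarging the batch saves steps at no cost in tokens until a *critical batch size* is reached [1]. How this threshold grows with the token budget $T$ decides how much a longer run can benefit from more hardware.

Shulgin et al. [2] derive such laws by writing a convergence bound as a function of learning rate, momentum and batch size, and minimizing it at fixed $T$. For methods based on a Linear Minimization Oracle (LMO), such as signSGD and Muon, they find that every batch size up to $T^{1/2}$ gives the same rate. They trace the failure of larger batches to two terms of the bound, $\Delta_0/(\eta K)+L\eta$, where $\eta$ is the learning rate and $K$ the step count. These terms force $K\gtrsim\varepsilon^{-2}$ for every momentum and batch size.

We apply their approach to a problem they do not consider: *what is the best tradeoff between steps and samples, over all methods, when the objective has higher-order smoothness?* In the Euclidean norm, such smoothness permits fewer than $\varepsilon^{-2}$ steps [3]. The classical proofs rest on convex acceleration, which is impossible under $\ell_\infty$ or spectral smoothness alone [4]. Existing analyses of LMO methods accordingly use a Lipschitz Hessian to save samples [5, 6]. We know of none that beats $\varepsilon^{-2}$ steps.

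The diagnosis in [2] identifies what has to change, namely the term $L\eta$. Our results are as follows.

**(i)** We give a method whose bound contains $L\eta/N$ in place of $L\eta$, where $N$ is a tunable window. It applies to the Euclidean, $\ell_\infty$ and spectral norms, and to layer-wise maxima of them. With exact gradients it needs $\tilde O(\varepsilon^{-7/4})$ steps under a Lipschitz Hessian, and $\tilde O(\varepsilon^{-5/3})$ if the third derivative is also Lipschitz. The dependence on the dimension is polylogarithmic.

**(ii)** Minimizing the bound shows that these step counts can be attained together with $\tilde O(\varepsilon^{-3-1/p})$ samples, at every smoothness order $p\ge2$.

**(iii)** The resulting tradeoff is optimal at every batch size. This determines the critical batch size of the problem class.

**A note on the cost model.** We count gradient queries. For the $\ell_\infty$ norm, our inner update is a coordinate-wise clipping. For the spectral norm it is a convex program that needs no further data.

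## 2 Preliminaries

**Geometry.** The parameter $x$ is a list of matrices of sizes $d_i\times d_i'$, viewed as one block-diagonal matrix. Its norm $\|x\|$ is the largest spectral norm of a block. The dual norm $\|\cdot\|_\star$ is the sum of the nuclear norms, and $\|\cdot\|_2$ is the Frobenius norm. A single column gives the Euclidean norm, scalar blocks give $\ell_\infty$ (signSGD), and general blocks give the geometry of Muon [5, 7]. With $\rho^2=\sum_i\min\{d_i,d_i'\}$,
$$\|x\|_2\le\rho\|x\|,\qquad \|g\|_\star\le\rho\|g\|_2 .$$
For a positive semidefinite matrix $P$, define
$$x^{[2]}=\operatorname{diag}(xx^\top,x^\top x),\qquad \|x\|_P^2=\operatorname{tr}(Px^{[2]}).$$
Then $\|x\|_P^2\le\operatorname{tr}(P)\|x\|^2$ and $\|x\|_{I}^2=2\|x\|_2^2$.

**Assumptions.** Fix an integer $p\ge2$ and let $q=\min\{p,3\}$. We assume:

1. $f(x^0)-\inf f\le\Delta_0$.
2. For $\nu=1,\dots,p$, the derivative $\nabla^\nu f$ is $L_\nu$-Lipschitz with respect to $\|\cdot\|$ and the induced norm on multilinear forms.
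3. One *step* queries a point and receives the mean of $b$ fresh, independent, unbiased gradient samples. Each satisfies $\mathbb E\|g-\nabla f\|_2^2\le\sigma^2$.

**Methods.** A *method* chooses its queries as deterministic functions of the previous answers. It takes $K$ steps, uses $T=bK$ samples, and returns at most $K$ points $\bar x^k$. As in [2], its *error* is $\min_k\mathbb E\|\nabla f(\bar x^k)\|_\star$.

Constants $C$ depend only on $p$. In asymptotic statements we hold $p,\Delta_0,L_1,\dots,L_p$ and the noise scale $\rho\sigma$ fixed. A tilde hides powers of $\log(\rho/\varepsilon)$ or $\log(\rho T)$.

**Convergence bounds.** Up to constants and a burn-in term, the bound minimized in [2] for LMO methods with momentum $1-\alpha$ is
$$\frac{\Delta_0}{\eta K}+L_1\eta+\frac{L_1\eta}{\alpha}+\rho\sigma\sqrt{\frac\alpha b}.\tag{1}$$
Under a Lipschitz Hessian, extrapolation replaces the third term by $L_2(\eta/\alpha)^2$ and leaves the second unchanged [5, 8].

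## 3 Derivation of the Step–Sample Law

Our method has a learning rate $\eta>0$, a window $N\in\mathbb N$ and a momentum parameter $\alpha\in(0,1]$. Put
$$r=N\eta,\qquad J=\left\lceil\log_2\!\left(2+\frac{L_2r^2}{L_qr^q}\right)\right\rceil .$$

**Inner routine.** The input is a quadratic $Q(v)=\langle c,v\rangle+\frac12H[v,v]$, accessed through gradient estimates. Start from $v_0=z_0=0$ and $P_1=\lambda I$, with $\lambda$ given in Lemma 3. For $t=1,\dots,N$, obtain an estimate $g_t$ of $\nabla Q$ at $y_t=v_{t-1}+\frac\eta2z_{t-1}$, and set
$$
\begin{aligned}
z_t&=\arg\min_{\|z\|\le1}\ \langle g_t,z\rangle+\tfrac12\|z-z_{t-1}\|_{P_t}^2,\qquad v_t=v_{t-1}+\eta z_t,\\
P_{t+1}&=P_t+\tfrac18P_t^{1/2}(z_t-z_{t-1})^{[2]}P_t^{1/2}.
\end{aligned}\tag{2}
$$
Return $u=\frac1N\sum_ty_t$ and $u'=v_N$. Both have norm at most $r$.

For $P_t=0$, this is an LMO step. The added penalty gives the update inertia, which grows along the directions in which the update has been changing.

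**Outer round.** At the current point $x$ with momentum $m$, let $H=\nabla^2f(x)$. Let $\Gamma=\nabla^3f(x)$ if $p\ge3$, and $\Gamma=0$ if $p=2$. Define the local model
$$\phi(w)=\langle m,w\rangle+\tfrac12H[w,w]+\tfrac16\Gamma[w,w,w].$$
Every product with $H$ or $\Gamma$ is estimated afresh from gradient differences (Lemma 4). A round has three parts.

1. *Solve.* Set $w_0=0$ and $c_0=m$. For $j=0,\dots,J-1$, run (2) on $Q_j(v)=\langle c_j,v\rangle+\frac12H[v,v]$ to get $(u_j,u_j')$, and define
$$w_{j+1}=w_j+2^{-j}u_j,\qquad c_{j+1}=\Gamma[u_j,\,w_j+w_{j+1},\,\cdot\,].$$
Output $\bar x=x+w_J$.
2. *Move.* With $\mathcal U=\{u_j,u_j':j<J\}$, form the candidate set
$$\mathcal C=\{0\}\cup\{v/2,\,-v:v\in\mathcal U\}\cup\{\pm16v\pm16v'\pm64v'':v,v',v''\in\mathcal U\}.$$
Estimate $\phi$ at each candidate by averaging $N$ estimates. Move to $x^+=x+\hat w$, where $\hat w$ has the smallest estimate.
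3. *Update the momentum.* Set $m^+=(1-\alpha)(m+h)+\alpha g$. Here $h$ averages $N$ estimates of $\nabla f(x^+)-\nabla f(x)$ from Lemma 4, and $g$ averages $N$ mini-batch gradients at $x^+$.

The initial momentum averages $\lceil N/\alpha\rceil$ mini-batch gradients at $x^0$.

**Proxy objective.** The counterpart of (1) for this method is
$$
\mathrm{risk}_K(\eta,N,\alpha,b)=\frac{\Delta_0}{\eta K}+\frac{L_1\eta}{N}+L_q(N\eta)^q+L_p\Big(\frac{N\eta}{\alpha}\Big)^p+\rho\sigma\sqrt{\frac{\alpha}{Nb}}.\tag{3}
$$

**Theorem 1 (Convergence bound).** *There are constants $C_0,C$, depending only on $p$, such that the following holds. If $K\ge C_0J^3N/\alpha$, the method completes $S\ge1$ rounds within $K$ steps, and*
$$\frac1S\sum_{k=0}^{S-1}\mathbb E\|\nabla f(\bar x^k)\|_\star\le C\big(J^3+J\ln^2(eN\rho)\big)\,\mathrm{risk}_K(\eta,N,\alpha,b).$$

The proof is in Appendices B.1–B.3. The bound has two timescales: the method accelerates over $N$ steps and averages noise over $N/\alpha$ steps.

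### 3.1 Minimizing the proxy

Define
$$K_\varepsilon=\Delta_0L_1^{1/2}L_q^{1/(2q)}\,\varepsilon^{-(3q+1)/(2q)},\qquad T_\varepsilon=\Delta_0(\rho\sigma)^2L_p^{1/p}\,\varepsilon^{-3-1/p}.$$
Thus $K_\varepsilon\propto\varepsilon^{-7/4}$ for $p=2$, and $K_\varepsilon\propto\varepsilon^{-5/3}$ for $p\ge3$.

**Theorem 2 (Joint tuning at any batch size).** *For sufficiently small $\varepsilon$ and any $b\ge1$, choose*
$$r=\Big(\frac{\varepsilon}{L_q}\Big)^{1/q},\quad \alpha=r\Big(\frac{L_p}{\varepsilon}\Big)^{1/p},\quad N=\left\lceil\max\Big\{\sqrt{\frac{L_1r}{\varepsilon}},\ \frac{\alpha(\rho\sigma)^2}{b\varepsilon^2}\Big\}\right\rceil,\quad \eta=\frac rN .$$
*If $K\ge2(K_\varepsilon+T_\varepsilon/b)$, then Theorem 1 applies and $\mathrm{risk}_K\le5\varepsilon$. Consequently, error $\varepsilon$ is attainable in $\tilde O(K_\varepsilon+T_\varepsilon/b)$ steps.*

The proof is in Appendix B.4.

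### 3.2 Optimality of the asymptotics

A law derived from an upper bound might only reflect a weakness of the method. The next result, proved in Appendix B.5, rules this out.

**Theorem 3 (Lower bound).** *Fix $p\ge2$ and positive $\Delta_0,L_1,\dots,L_p,\rho\sigma$. There is $c>0$ such that the following holds for all small $\varepsilon$ and all $b$. Suppose the space is Euclidean of dimension at least $\varepsilon^{-C}$, or is any space of Section 2 with $\rho\ge\varepsilon^{-C}$. Then every method with error at most $\varepsilon$ on all admissible problems has $K\ge c(K_\varepsilon+T_\varepsilon/b)$.*

Solving $T/b\asymp K_\varepsilon+T_\varepsilon/b$ for $\varepsilon$ gives the fixed-budget form.

**Corollary 1 (Critical batch size).** *In these spaces, for large $T/b$, the best worst-case error is*
$$\tilde\Theta\Big(T^{-p/(3p+1)}+(b/T)^{2q/(3q+1)}\Big).$$
*The first term dominates up to the batch size*
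$$b_{\rm crit}\asymp T^{1/2}\quad(p=2,3),\qquad b_{\rm crit}\asymp T^{(4p+3)/(9p+3)}\quad(p\ge3).$$

The threshold $T^{1/2}$, found in [2] for $p=1$, thus persists for exactly two more orders of smoothness. Beyond the third order, smoothness saves samples but no steps, and the exponent decreases toward $4/9$.

## 4 Discussion and Relation to Earlier Work

**Steps and samples.** The table lists guarantees that hold simultaneously, omitting logarithms.

| | Geometry | $p$ | Steps | Samples |
|---|---|---|---|---|
| LMO with momentum [2, 5] | any norm | 1 | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |
| LMO with extrapolation [5] | any norm | 2 | $\varepsilon^{-2}$ | $\varepsilon^{-7/2}$ |
| Patitucci et al. [9] | Euclidean | 2 | $\varepsilon^{-7/4}$ | $\varepsilon^{-7/2}$ |
| Carmon et al. [3] | Euclidean | 3 | $\varepsilon^{-5/3}$ | exact oracle |
| Theorem 2 | $\ell_2$, $\ell_\infty$, spectral | 2 | $\varepsilon^{-7/4}$ | $\varepsilon^{-7/2}$ |
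| Theorem 2 | $\ell_2$, $\ell_\infty$, spectral | $\ge3$ | $\varepsilon^{-5/3}$ | $\varepsilon^{-3-1/p}$ |

The closest earlier result is [9], which already gives the Euclidean case with $p=2$. Transferring it by norm equivalence costs $(\rho/\varepsilon)^{7/4}$ steps, which beats $\varepsilon^{-2}$ only when $\rho<\varepsilon^{-1/7}$. The extrapolated LMO bound supports batch sizes up to $T^{3/7}$, compared with the optimal $T^{1/2}$. For $p\ge3$, we know of no earlier method that is optimal in both resources, even in the Euclidean norm.

**Why acceleration is possible.** Xie et al. [10] obtain non-Euclidean convex acceleration by assuming that one structured preconditioner dominates the Hessian everywhere. Balles et al. [11] compare the diagonal form of this assumption with $\ell_\infty$ smoothness. We need no such assumption. The noncommutative Grothendieck inequality [12, 13] supplies a dominating preconditioner for each individual Hessian, and higher-order smoothness lets us work with one Hessian per round.

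**Origins of the inner routine.** Choosing increments by online learning is due to Cutkosky et al. [14], and the half-step look-ahead appears in [9]. Jiang et al. [15] use matrix online learning for nonsmooth nonconvex problems. Preconditioners driven by the movement of the iterates come from [16, 17], and left and right matrix factors from Shampoo [18]. Lemma 2 is close to a matrix-logarithm inequality in [10].

**Origins of the outer round.** Cancelling cubic terms through opposite steps goes back to [3]. Our four-point average extends this to mixed third derivatives, so that a cubic model can be handled by a few problems with the same Hessian. The momentum update follows gradient transport [8] and Hessian-based variance reduction [19], with higher-order finite differences supplying the correction.

**Lower bounds.** Zhou [20] proved the Euclidean step bounds for $p=2,3$. The sample bound is a rescaling of Arjevani et al. [21]. We claim no novelty for these. Appendix B.5 covers every $p$ and transfers both bounds to our norms. It combines the potential of [22] with quadratic chains of the kind used for minimax problems [23, 24].

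## 5 Conclusion

Higher-order smoothness reduces the number of sequential steps in the geometries of signSGD and Muon by the same polynomial factor as in the Euclidean norm. Tuning the resulting bound in the manner of [2] attains this step count with an optimal number of samples, and determines the critical batch size at every smoothness order.

**Limitations and future work.** The bounds match only up to logarithms, and we have not optimized constants. The step lower bound does not cover methods with internal randomness. The tuning uses the problem constants, and the method has not been tested empirically. Whether $\varepsilon^{-2}$ steps can be beaten in every norm remains open.

---

# Appendix

## A Summary of the schedules

For $b\le b_{\rm crit}$, substituting $\varepsilon\asymp T^{-p/(3p+1)}$ in Theorem 2 gives the following power laws.

| | $\eta$ | $N$ | $\alpha$ | Error |
|---|---|---|---|---|
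| $p=2$ | $bT^{-5/7}$ | $T^{4/7}/b$ | $1$ | $T^{-2/7}$ |
| $p\ge3$ | $bT^{-\frac{2p+1}{3p+1}}$ | $T^{\frac{5p+3}{9p+3}}/b$ | $T^{-\frac{p-3}{9p+3}}$ | $T^{-\frac p{3p+1}}$ |

## B Proofs

### B.1 Two matrix inequalities

We use the following theorem of Haagerup [13]. For every bounded bilinear form $B$ on a $C^*$-algebra, there are states $\omega_1,\dots,\omega_4$ such that, for all $X,Y$,
$$|B(X,Y)|\le\|B\|\big(\omega_1(X^*X)+\omega_2(XX^*)\big)^{1/2}\big(\omega_3(Y^*Y)+\omega_4(YY^*)\big)^{1/2}.$$

**Lemma 1.** *If $|H[x,y]|\le L_1\|x\|\|y\|$ for all $x,y$, then every finite sequence $(\delta_t)$ satisfies*
$$\sum_t|H[\delta_t,\delta_t]|\le8L_1\Big\|\sum_t\delta_t^{[2]}\Big\|_{\rm op}.$$

*Proof.* Work in the algebra of complex square matrices of order $\sum_i(d_i+d_i')$. Let $\Pi X$ be the block-diagonal part of the upper-right corner of $X$. The real and imaginary parts of $\Pi X$ have norm at most $\|X\|_{\rm op}$. Extending $H$ complex-bilinearly, the form $B(X,Y)=H[\Pi X,\Pi Y]$ therefore has norm at most $4L_1$.

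For $X=\begin{pmatrix}0&\delta\\ \delta^\top&0\end{pmatrix}$ we have $\Pi X=\delta$ and $X^*X=XX^*=\delta^{[2]}$. Haagerup's theorem and the AM–GM inequality give $|H[\delta,\delta]|\le2L_1\sum_{i=1}^4\omega_i(\delta^{[2]})$. Sum over $t$ and use that states have norm one. ∎

**Lemma 2.** *Let $P_1=\lambda I$ with $\lambda>0$, and let $P_{t+1}=P_t+P_t^{1/2}M_tP_t^{1/2}$ with $0\preceq M_t\preceq I/2$. If $P_{N+1}\preceq\kappa\lambda I$, then*
$$\pi^2\Big\|\sum_{t=1}^NM_t\Big\|_{\rm op}\le3\ln(N^2\kappa)\ln\kappa+16 .$$

*Proof.* Fix $t$ and write $P=P_t$, $M=M_t$ and $Y=P^{1/2}MP^{1/2}$. For $s>0$, put $A=P+sI$ and $W=A^{-1/2}YA^{-1/2}$. Then $0\preceq W\preceq I/2$, so
$$A^{-1}-(A+Y)^{-1}=A^{-1/2}\big(I-(I+W)^{-1}\big)A^{-1/2}\succeq\tfrac23A^{-1}YA^{-1}.$$
The integral of the left side over $s>0$ is $\log P_{t+1}-\log P_t$. With $k_s=(sP)^{1/2}(P+sI)^{-1}$, this gives
$$\log P_{t+1}-\log P_t\succeq\frac23\int_0^\infty k_sMk_s\,\frac{ds}s.\tag{4}$$

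For every $x>0$, we have $\int_0^\infty\frac{\sqrt{sx}}{x+s}\frac{ds}s=\pi$. If $x\in[\lambda,\kappa\lambda]$, each of the two tails outside $\mathcal I=[\lambda/N,\,N\kappa\lambda]$ contributes at most $2/\sqrt N$. The spectrum of $P$ lies in $[\lambda,\kappa\lambda]$, and hence
$$\Big\|\pi I-\int_{\mathcal I}k_s\frac{ds}s\Big\|_{\rm op}\le\frac4{\sqrt N}.$$
For a unit vector $a$, it follows that
$$\pi\|M^{1/2}a\|_2\le\int_{\mathcal I}\|M^{1/2}k_sa\|_2\frac{ds}s+\sqrt{8/N}.$$
Square this and apply Cauchy–Schwarz, using $\int_{\mathcal I}ds/s=\ln(N^2\kappa)$. By (4),
$$\pi^2a^\top M_ta\le3\ln(N^2\kappa)\,a^\top(\log P_{t+1}-\log P_t)a+16/N.$$
The sum over $t$ telescopes, and $\log P_{N+1}-\log P_1\preceq(\ln\kappa)I$. ∎

### B.2 The inner routine

The next lemma says that (2) either decreases the quadratic or nearly finds a stationary point of it. The form $H$ may be indefinite.

**Lemma 3.** *Let $H$ be symmetric with norm at most $L_1$. Suppose $g_t=\nabla Q(y_t)+\beta_t+\xi_t$, where $\|\beta_t\|_\star\le\beta$ and, conditionally on the past, $\mathbb E\xi_t=0$ and $\mathbb E\|\xi_t\|_2^2\le\tau^2$. Take $\lambda=\eta L_1/\rho^2+\tau\sqrt N/\rho$. Then*
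$$\|\nabla Q(u)\|_\star+\frac{Q(u')}{r}\le\mathcal E$$
*for a random variable $\mathcal E\ge0$ with*
$$\mathbb E\,\mathcal E\le C\Big(\frac{L_1\eta}N\ln^2(eN\rho)+\beta+\frac{\rho\tau}{\sqrt N}\Big).$$

*Proof.* Put $\delta_t=z_t-z_{t-1}$ and $V=\sum_t\|\delta_t\|_{P_t}^2$.

**Step 1: an exact identity.** Since $Q$ is quadratic,
$$Q(v_t)-Q(v_{t-1})=\eta\langle\nabla Q(y_t),z_t\rangle+\tfrac{\eta^2}2H[\delta_t,z_t].$$
Also $2H[\delta_t,z_t]=H[z_t,z_t]-H[z_{t-1},z_{t-1}]+H[\delta_t,\delta_t]$. Choose $z$ with $\|z\|\le1$ and $\langle\nabla Q(u),z\rangle=-\|\nabla Q(u)\|_\star$. Summing over $t$ and using $\sum_t\nabla Q(y_t)=N\nabla Q(u)$ gives
$$\frac{Q(u')}\eta+N\|\nabla Q(u)\|_\star=\sum_t\langle\nabla Q(y_t),z_t-z\rangle+\frac\eta4\Big(H[z_N,z_N]+\sum_tH[\delta_t,\delta_t]\Big).\tag{5}$$

**Step 2: the linear terms.** Optimality of $z_t$ implies
$$\langle g_t,z_t-z\rangle\le\tfrac12\|z-z_{t-1}\|_{P_t}^2-\tfrac12\|z-z_t\|_{P_t}^2-\tfrac12\|\delta_t\|_{P_t}^2.$$
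The matrix $P_{t+1}-P_t$ is positive semidefinite with trace $\frac18\|\delta_t\|_{P_t}^2$, and $\|z-z_t\|\le2$. Thus $\frac12\|z-z_t\|^2_{P_{t+1}-P_t}\le\frac14\|\delta_t\|_{P_t}^2$. Since $\frac12\|z\|_{P_1}^2\le\lambda\rho^2$, summation gives
$$\sum_t\langle g_t,z_t-z\rangle\le\lambda\rho^2-V/4.$$

Because $P_t\succeq\lambda I$,
$$|\langle\xi_t,\delta_t\rangle|\le\|\xi_t\|_2^2/\lambda+\lambda\|\delta_t\|_2^2/4\le\|\xi_t\|_2^2/\lambda+\|\delta_t\|_{P_t}^2/8.$$
Writing $z_t-z=\delta_t+z_{t-1}-z$, we obtain
$$\sum_t\langle\nabla Q(y_t),z_t-z\rangle\le\lambda\rho^2-V/8+2N\beta+Z,\tag{6}$$
where
$$Z=\frac1\lambda\sum_t\|\xi_t\|_2^2+\Big|\sum_t\langle\xi_t,z_{t-1}\rangle\Big|+\rho\Big\|\sum_t\xi_t\Big\|_2.$$
Orthogonality of martingale differences gives $\mathbb EZ\le3\rho\tau\sqrt N$.

**Step 3: the curvature terms.** We have $P_{N+1}\preceq(\lambda+V/8)I$. Since $\lambda\ge\eta L_1/\rho^2$ and $\rho\ge1$, Lemma 2 applies with
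$$M_t=\delta_t^{[2]}/8,\qquad \kappa=\rho^2(1+\bar V),\qquad \bar V=\frac V{8\eta L_1}.$$
By Lemmas 1 and 2, the last term of (5) is at most
$$C\eta L_1\big(\ln^2(eN\rho)+\ln^2(1+\bar V)\big).$$
The term $-V/8$ in (6) equals $-\eta L_1\bar V$, and $C\ln^2(1+\bar V)-\bar V$ is bounded above by a constant. Using $\lambda\rho^2=\eta L_1+\rho\tau\sqrt N$, the right side of (5) is therefore at most
$$C\eta L_1\ln^2(eN\rho)+\rho\tau\sqrt N+2N\beta+Z.$$
Let $\mathcal E$ be this quantity divided by $N$. ∎

### B.3 The outer round

**Lemma 4 (Finite differences).** *Let $\|v\|,\|v'\|\le96r$. Each of $Hv$, $\Gamma[v,v',\cdot]$ and $\nabla f(x+v)-\nabla f(x)$ can be estimated in at most $2p$ steps. The error is the sum of a bias of dual norm at most $C\alpha L_p(r/\alpha)^p$ and a centered term $\xi$ with $\mathbb E\|\xi\|_2^2\le C\alpha^2\sigma^2/b$.*

*Proof.* Let $G(t)=\nabla f(x+tv/\alpha)$, and let $G_0$ be its Taylor polynomial of degree $p-1$ at zero. For $t\in[0,1]$,
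$$\|G(t)-G_0(t)\|_\star\le CL_p(tr/\alpha)^p.$$
Query $G$ at $p$ equally spaced points of $[0,1]$, and let $\sum_{i<p}a_it^i$ interpolate the answers. Each $a_i$ is a fixed linear combination of the answers, and interpolation reproduces $G_0$ exactly. Thus $a_i$ estimates the $i$th coefficient of $G_0$ with bias at most $CL_p(r/\alpha)^p$ and variance at most $C\sigma^2/b$.

Estimate $Hv$ by $\alpha a_1$. For $p\ge3$, estimate $\Gamma[v,v,\cdot]$ by $2\alpha^2a_2$, and obtain $\Gamma[v,v',\cdot]$ by polarization from $(v\pm v')/2$. Finally, $\sum_{i\ge1}\alpha^ia_i$ estimates $G_0(\alpha)-G_0(0)$. This is within $CL_pr^p\le C\alpha L_p(r/\alpha)^p$ of the gradient difference. ∎

Let $\mathcal E_j$ be the variable of Lemma 3 for the run on $Q_j$. Put
$$\bar{\mathcal E}=\max_{j<J}\mathcal E_j,\qquad D=-\min_{w\in\mathcal C}\phi(w)\ge0.$$

**Lemma 5 (Small gradient or large decrease).** *In every round,*
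$$\|\nabla\phi(w_J)\|_\star\le6D/r+4\bar{\mathcal E}+4L_qr^q.$$

*Proof.* Let $a$ be the maximum of $0$ and all numbers $-Q_j(v)$ with $j<J$ and $v\in\{u_j,u_j'\}$. By Lemma 3,
$$r\|c_j+Hu_j\|_\star\le a+r\bar{\mathcal E}.\tag{7}$$
Consequently,
$$H[u_j,u_j]=2\langle c_j+Hu_j,u_j\rangle-2Q_j(u_j)\le4a+2r\bar{\mathcal E}.\tag{8}$$
We now bound $a$ in terms of $D$. Fix $j<J$ and $v\in\{u_j,u_j'\}$.

If $j=0$, expanding $\phi$ gives $\frac89\phi(v/2)+\frac19\phi(-v)=\frac13Q_0(v)$. Both points are candidates, so $-Q_0(v)\le3D$.

If $j\ge1$, then $w_{j-1}+w_j$ is a nonnegative combination of $u_0,\dots,u_{j-1}$ with total weight at most $4$. Hence some $i<j$ satisfies
$$\langle c_j,v\rangle\ge-4|\gamma|,\qquad\gamma=\Gamma[u_{j-1},u_i,v].$$
Average $\phi(16s_1u_{j-1}+16s_2u_i+64s_3v)$ over the four sign triples with a fixed product, chosen so that $s_1s_2s_3\gamma=-|\gamma|$. Each $s_l$, and each product of two distinct signs, has mean zero. The average therefore equals
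$$128\big(H[u_{j-1},u_{j-1}]+H[u_i,u_i]\big)+4096\big(\tfrac12H[v,v]-4|\gamma|\big).$$
It is at least $-D$. By (8), it is at most $1024a+512r\bar{\mathcal E}+4096\,Q_j(v)$. Thus
$$-Q_j(v)\le D/4096+a/4+r\bar{\mathcal E}/8.$$
The two cases together imply $a\le3D+r\bar{\mathcal E}$.

Finally, $\nabla\phi(w_{j+1})-\nabla\phi(w_j)=2^{-j}Hu_j+2^{-j-1}c_{j+1}$ and $\nabla\phi(0)=c_0$. Therefore
$$\nabla\phi(w_J)=\sum_{j<J}2^{-j}(c_j+Hu_j)+2^{-J}c_J.$$
By (7), the sum has dual norm at most $6D/r+4\bar{\mathcal E}$. Also $\|c_J\|_\star\le4L_2r^2$, and the choice of $J$ gives $2^{-J}L_2r^2\le L_qr^q$. ∎

**Proof of Theorem 1.** Write
$$\zeta=L_p(r/\alpha)^p+\rho\sigma\sqrt{\alpha/(Nb)}.$$

**Step 1: momentum error.** Let $\mu^k=m^k-\nabla f(x^k)$. By Lemma 4,
$$\mu^{k+1}=(1-\alpha)\mu^k+\beta^k+\xi^k.$$
Here $\|\beta^k\|_\star\le C\alpha L_p(r/\alpha)^p$, and the $\xi^k$ are martingale differences with $\mathbb E\|\xi^k\|_2^2\le C\alpha^2\sigma^2/(Nb)$. Initially, $\mathbb E\|\mu^0\|_2^2\le\alpha\sigma^2/(Nb)$. After unrolling, the biases contribute at most $CL_p(r/\alpha)^p$ in dual norm. The remaining terms have second moment at most $C\alpha\sigma^2/(Nb)$. Hence $\mathbb E\|\mu^k\|_\star\le C\zeta$ for every $k$.

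**Step 2: one round.** Put $\theta=\|\mu^k\|_\star+L_q(96r)^q$. For $\|w\|\le96r$, which covers $w_J$ and all candidates, Taylor's theorem gives
$$\|\nabla\phi(w)-\nabla f(x^k+w)\|_\star\le\theta,\qquad|\phi(w)-f(x^k+w)+f(x^k)|\le96r\theta.$$
Let $X$ be the largest absolute error among the estimated candidate values. There are at most $CJ^3$ candidates, so Lemma 4 gives $\mathbb EX\le CJ^3r\zeta$. Since $\phi(\hat w)\le-D+2X$,
$$D\le f(x^k)-f(x^{k+1})+2X+96r\theta.$$

By Lemma 4, Lemma 3 applies with $\beta=C\alpha L_p(r/\alpha)^p$ and $\tau=C\alpha\sigma/\sqrt b$. It gives
$$\mathbb E\bar{\mathcal E}\le CJ\Big(\frac{L_1\eta}N\ln^2(eN\rho)+\zeta\Big).$$
Combining these bounds with Lemma 5,
$$\mathbb E\|\nabla f(\bar x^k)\|_\star\le\frac{6\,\mathbb E[f(x^k)-f(x^{k+1})]}r+C\Big(J^3\zeta+L_qr^q+\frac{JL_1\eta}N\ln^2(eN\rho)\Big).$$

**Step 3: counting steps.** Initialization takes $\lceil N/\alpha\rceil$ steps, and each round takes at most $CJ^3N$. If $C_0$ is large enough, a fixed number $S\ge1$ of rounds with $S\ge K/(CJ^3N)$ fits within $K$ steps. Average the last inequality over these rounds. The first term telescopes to at most $6\Delta_0/(rS)\le CJ^3\Delta_0/(\eta K)$. ∎

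### B.4 Joint tuning

We prove Theorem 2. If $p\le3$, then $\alpha=1$. If $p>3$, then $\alpha\to0$ as $\varepsilon\to0$. Thus $\alpha$ is admissible for small $\varepsilon$.

The choices of $r$ and $\alpha$ make the third and fourth terms of (3) equal to $\varepsilon$. The choice of $N$ makes the second and fifth at most $\varepsilon$. For small $\varepsilon$ we have $L_1r\ge\varepsilon$, so rounding at most doubles $N$. It follows that
$$\frac{\Delta_0N}{r\varepsilon}\le2\max\{K_\varepsilon,T_\varepsilon/b\}\le K,$$
and the first term is also at most $\varepsilon$.

The condition $K\ge C_0J^3N/\alpha$ then holds whenever $C_0J^3\varepsilon(\varepsilon/L_p)^{1/p}\le\Delta_0$. This is true for small $\varepsilon$, because $J=O(\log(1/\varepsilon))$.

Since $N$ is at most polynomial in $1/\varepsilon$, Theorem 1 gives error $O(\varepsilon\log^3(\rho/\varepsilon))$. Reducing $\varepsilon$ by a factor of this logarithmic order proves the last claim. ∎

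### B.5 Lower bounds

We prove Theorem 3. In this section, unspecified constants may depend on the fixed problem parameters. We take $x^0=0$ and count returned points as queries, which at most doubles their number. Steps 1–4 concern the Euclidean norm.

**Step 1: a short chain.** Following [22], for $R\ge1$ let
$$\Upsilon(x)=120\int_1^x\frac{t^2(t-1)}{1+(t/R)^2}\,dt.$$
Direct calculation gives:

- $\Upsilon\ge0$, $\Upsilon(0)\le10$ and $\Upsilon'(0)=0$.
- $\Upsilon'\le0$ on $(-\infty,1]$, and $\Upsilon'\le-1$ on $(-\infty,-0.1]\cup[0.1,0.9]$.
- $|\Upsilon^{(\nu+1)}|\le CR^{3-\nu}$ for $1\le\nu\le p$. This holds because all derivatives of positive order of $t^2/(1+t^2)$ and $t^3/(1+t^2)$ are bounded.

For $s\in\mathbb R^n$, with $s_0=1$, define
$$F(s)=\sum_{i=1}^n\Big[\tfrac14(s_i-s_{i-1})^2+\Upsilon(s_i)\Big].$$
We claim that $s_n=0$ implies $\|\nabla F(s)\|_2\ge0.3$. With the convention $s_{n+1}=s_n$,
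$$\partial_iF=s_i-\tfrac12(s_{i-1}+s_{i+1})+\Upsilon'(s_i).$$
If $\min_is_i\le-0.1$, this is at most $-1$ at a minimizing index. Otherwise, take the first $i$ with $s_i<0.9$. Then $\partial_iF\le s_i-0.4+\Upsilon'(s_i)$, which is at most $-0.3$ both for $s_i\le0.1$ and for $s_i>0.1$.

**Step 2: lengthening each link.** For $\ell\ge2$, let $A=I+\ell^2\mathcal L$, where $\mathcal L$ is the Laplacian of the path on $\ell$ vertices. Let $a$ be the first column of $A^{-1}$. Summing rows of the equation defining $a$ gives
$$\sum_ia_i=1,\qquad \ell^2(a_i-a_{i+1})=\sum_{j>i}a_j.$$
By backward induction, all $a_i$ have the sign of $a_\ell$. They are therefore positive and decreasing, with $a_i\le(1+1/\ell)a_{i+1}$. Thus $a_1\le ea_\ell$ and $a_\ell\ge1/(e\ell)$.

Put $\omega^2=1/(2a_\ell)$ and $\chi=\frac12+\omega^2a_1$. For $y\in\mathbb R^\ell$ and scalars $t,t'$, define
$$\Lambda(t,t',y)=\tfrac12y^\top Ay-\omega(ty_1+t'y_\ell)+\tfrac\chi2(t^2+t'^2).$$
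Let $a^{\rm rev}$ be $a$ in reverse order, and let $y^*=\omega(ta+t'a^{\rm rev})$. Completing the square,
$$\Lambda(t,t',y)=\tfrac14(t-t')^2+\tfrac12(y-y^*)^\top A(y-y^*).$$
Moreover, $\|\omega a\|_2^2\le\omega^2a_1\le e/2$.

For each $i\ge2$, replace the term $\frac14(s_i-s_{i-1})^2$ of $F$ by $\Lambda(s_{i-1},s_i,y^{(i)})$, and call the result $\tilde F(s,y)$. Then $\tilde F\ge0$ and $\tilde F(0)\le11n$. The minimizer over $y$ is $Bs$ for a linear map with $\|B\|_{\rm op}^2\le2e$, and
$$\nabla F(s)=\nabla_s\tilde F(s,y)+B^\top\nabla_y\tilde F(s,y).$$
Hence $\|\nabla\tilde F\|_2\ge0.3/\sqrt{1+2e}\ge0.1$ whenever $s_n=0$.

Order the variables as $s_1,y^{(2)},s_2,\dots,y^{(n)},s_n$. If a point is supported on the first $t$ variables, its gradient is supported on the first $t+1$. For a function with this property and any deterministic method, the resisting-oracle argument [25, Proposition 1] gives an isometric embedding in polynomial dimension under which the $t$th query has zero components along all variables of index at least $t$. So the first $(n-1)\ell$ queries all have $s_n=0$.

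**Step 3: the step bound.** Let $f(x)=20\varepsilon r\,\tilde F(x/r)$, with exact gradients. Its initial gap is at most $220\varepsilon rn$. Its gradient has Lipschitz constant $O(\varepsilon(\ell^2+R^2)/r)$. For $\nu\ge2$, its $\nu$th derivative has Lipschitz constant $O(\varepsilon R^{3-\nu}/r^\nu)$. Choose
$$r=C_1\varepsilon^{1/q},\qquad\ell=\big\lfloor c_1\sqrt{r/\varepsilon}\big\rfloor,\qquad n=\big\lfloor\Delta_0/(220\varepsilon r)\big\rfloor,$$
with $R=1$ if $p=2$ and $R=1/r$ if $p\ge3$. For $C_1$ large, $c_1$ small and $\varepsilon$ sufficiently small, all assumptions hold. The gradient norm is at least $2\varepsilon$ for the first
$$(n-1)\ell\asymp\varepsilon^{-3/2}r^{-1/2}\asymp K_\varepsilon$$
queries.

**Step 4: the sample bound.** We use the following construction of [21]. For $n\ge4$ and $\vartheta\in(0,1]$, there is a random function $\hat F$, in dimension polynomial in $n/\vartheta$, with these properties:

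- Its initial gap is $O(n)$.
- It has an unbiased gradient oracle of variance $O(1/\vartheta)$.
- For any algorithm, with probability at least $1/2$, the first $\Omega(n/\vartheta)$ queries all satisfy $\|\nabla\hat F\|_2\ge1/2$.

This is the function used for randomized algorithms in [25], where its $\nu$th derivative is shown to be Lipschitz with a constant depending only on $\nu$.

Take $f(x)=8\varepsilon r\hat F(x/r)$, now with $r=C_1\varepsilon^{1/p}$, $n\asymp1/(\varepsilon r)$ and $\vartheta\asymp\varepsilon^2$. For suitable constants and small $\varepsilon$, the assumptions hold with variance at most $(\rho\sigma)^2/2$. A step of batch size $b$ can be simulated by $b$ single-sample queries. The error is therefore at least $2\varepsilon$ on some realization, unless
$$bK=\Omega(n/\vartheta)=\Omega(T_\varepsilon).$$

**Step 5: other geometries.** Let $f$ be either Euclidean instance, in dimension $d_0=\mathrm{poly}(1/\varepsilon)$. Take a four-wise independent family of sign vectors in $\{\pm1\}^{d_0}$ of polynomial size. If $\rho\ge\varepsilon^{-C}$, we can repeat this family to obtain $\psi_1,\dots,\psi_d$ with $\rho^2/2\le d\le\rho^2$.

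The blocks of $x$ have $\rho^2$ diagonal entries in total. Call $d$ of them $x_1,\dots,x_d$, and set $Ux=\frac1d\sum_ix_i\psi_i$. Then
$$\|Ux\|_2\le\|x\|,\qquad\|U^\top g\|_2=\frac{\|g\|_2}{\sqrt d},\qquad\|U^\top g\|_\star=\frac1d\sum_i|\langle\psi_i,g\rangle|\ge\frac{\|g\|_2}{\sqrt3}.$$
The first two relations follow from $\frac1d\sum_i\psi_i\psi_i^\top=I$. The third follows from Hölder's inequality and $\frac1d\sum_i\langle\psi_i,g\rangle^4\le3\|g\|_2^4$.

Thus $f\circ U$ satisfies the same gap and smoothness assumptions in $\|\cdot\|$. Its induced oracle has variance at most $(\rho\sigma)^2/(2d)\le\sigma^2$. A method with error $\varepsilon$ on $f\circ U$ yields a method with error at most $\sqrt3\,\varepsilon<2\varepsilon$ on $f$. Steps 3 and 4 now give $K=\Omega(\max\{K_\varepsilon,T_\varepsilon/b\})$. ∎
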